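# "Same Answers, Smaller Bill": Advanced Composition for Pure Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client who answers $k$ questions with independent $\epsilon$-locally differentially private mechanisms spends a pure privacy budget of $k\epsilon$. Bun, Nelson and Stemmer reduced this to order $\sqrt k\,\epsilon$ for an approximate version of binary randomized response, and left open whether the same holds for general and interactive mechanisms. We show that it does. We also show that the client can keep the joint distribution of any $d$ answers to fixed questions *exactly* unchanged, at a pure cost of $O(\epsilon\sqrt{kd}+k\epsilon^2)$, which is optimal for $\epsilon\le1$. We then give an exact variational formula for the best possible composition bound. When only the individual answers must be preserved, we find its sharp constants and prove that, for mechanisms on separate attributes, the leading cost is the sum of their Shannon capacities.

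## 1 Introduction

Local differential privacy (LDP) lets a service learn about its clients without being trusted with their data, and it has been deployed in browsers and operating systems (Erlingsson et al., 2014; Ding et al., 2017). In these deployments, one client contributes to many measurements. Each measurement comes with its own mechanism, and its estimators and confidence intervals are calibrated to that mechanism's output distribution.

The privacy costs of the measurements add up. Advanced composition slows their growth from $k$ to $\sqrt k$, but only by allowing the guarantee to fail with probability $\delta$ (Dwork et al., 2010). In the central model this relaxation is unavoidable (Hardt and Talwar, 2010).

Bun et al. (2018, Section 5) found an exception in the local model: $k$ binary randomized responses are statistically close to a mechanism whose *pure* cost grows like $\sqrt k$. They read this as evidence that "an advanced composition theorem for pure $\varepsilon$-LDP might hold for more general, and potentially even interactive mechanisms."

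We prove that theorem. Our starting point is the way Juarez and Korolova (2022) audit federated models. Their clients report a demographic group and a performance value, and replace the value by a neutral one whenever the group is flipped. Because one secret coin governs both reports, the pair costs less than sequential composition predicts, and the estimates remain unbiased. We apply this idea to arbitrary mechanisms. We reduce each mechanism to one secret coin that can neutralize its report, and we correlate the coins.

Correlated coins give more than statistical closeness. Each measurement can receive exactly the distribution it was designed for, so its accuracy guarantees carry over unchanged. We characterize the smallest budget for which this is possible.

## 2 Background

**Local differential privacy.** All input and output sets are finite. We write $M(x)$ for the output distribution of a mechanism on input $x$, and $M(y\mid x)$ for the probability of $y$.

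**Definition 1 ($\epsilon$-LDP).** A mechanism $M$ is $\epsilon$-LDP if $M(y\mid x)\le e^\epsilon M(y\mid x')$ for all $x,x',y$.

For example, generalized randomized response (GRR) on $n$ symbols gives weight $e^\epsilon$ to the true symbol and weight $1$ to each other symbol.

**Composition.** Throughout, $\epsilon_1,\dots,\epsilon_k>0$ are privacy budgets and
$$\sigma:=\Big(\sum_i\epsilon_i^2\Big)^{1/2}.$$
Independent runs of $\epsilon_i$-LDP mechanisms are $\sum_i\epsilon_i$-LDP. With a failure probability $\delta$, the bound improves to $\sigma\sqrt{2\ln(1/\delta)}+\sigma^2/2$ (Kairouz et al., 2015).

**Capacity.** The capacity $\mathrm{Cap}(M)$ is the largest mutual information, in nats, between a random input of $M$ and its output. We also write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

## 3 Problem Statement

A client holds an input $x$, and the budgets $\epsilon_1,\dots,\epsilon_k$ are fixed in advance. In round $i$, an aggregator names an $\epsilon_i$-LDP mechanism $M_i$ and receives an answer $Y_i$. In the *ideal* interaction, the client draws each $Y_i$ from $M_i(x)$ with fresh randomness.

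We allow the client to correlate the answers. One measure of the resulting distortion is the total variation (TV) distance to the ideal transcript. When the mechanisms are fixed beforehand, we can also require that small sets of answers suffer no distortion at all.

**Definition 2 ($d$-wise coupling).** A mechanism with output $(Y_1,\dots,Y_k)$ is a $d$-wise coupling of $M_1,\dots,M_k$ if, for every $x$ and every set $I$ of at most $d$ rounds, $(Y_i)_{i\in I}$ has distribution $\prod_{i\in I}M_i(x)$.

With $d=1$, every measurement sees its ideal distribution. With $d=2$, so does every cross-tabulation of two measurements.

**Definition 3 (Coupled cost).** The cost $\epsilon_d^*(M_1,\dots,M_k)$ is the least $\epsilon$ for which an $\epsilon$-LDP $d$-wise coupling exists. Its supremum over all $\epsilon_i$-LDP mechanisms $M_i$ is $\mathrm{Opt}_d(\epsilon_1,\dots,\epsilon_k)$.

**Adversary model.** The aggregator knows the client's algorithm, sees all answers, and may choose $M_i$ after seeing $Y_1,\dots,Y_{i-1}$. It does not see the client's coins. The client's algorithm is $\epsilon$-LDP if the whole transcript satisfies Definition 1 for every such aggregator.

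Our question is then: *how small a pure budget suffices to answer $k$ arbitrary questions faithfully?*

## 4 Correlating the Reports

We first isolate one coin inside each mechanism. With one bias, the coin reproduces the mechanism. With another, it produces a neutral report that is independent of the input.

**Definition 4 (Split).** A $(p,q)$-split of $M$ consists of mechanisms $M^0,M^1$ and a distribution $\nu$ such that, for every $x$,
$$qM^1(x)+(1-q)M^0(x)=M(x),\qquad pM^1(x)+(1-p)M^0(x)=\nu .$$

**Lemma 1.** Every $\epsilon$-LDP mechanism has

- (a) a split with $p=1/(1+e^\epsilon)$ and $q=1-p$;
- (b) a split with $\frac q{1-q}=e^\epsilon\frac p{1-p}$, for some $p\in(0,1)$ that depends on the mechanism.

*Proof.* See Appendix A.1.

The client draws all the coins before the interaction begins.

> **Algorithm 1:** Answering with correlated coins.
>
> **Input:** the value $x$, biases $(p_i,q_i)_{i\le k}$, and a distribution $S$ on $\{0,1\}^k$.
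>
> 1. Draw $B\sim S$ and keep it secret.
> 2. In round $i$, receive $M_i$ and take a $(p_i,q_i)$-split of it.
> 3. Send $Y_i\sim M_i^{B_i}(x)$, using fresh randomness.

Let $P$ and $Q$ be the distributions of independent coins with biases $p_i$ and $q_i$, respectively. Privacy requires $S$ to resemble $P$, and faithfulness requires it to resemble $Q$.

**Lemma 2.** If $0<a\le S/P\le b$ everywhere, then Algorithm 1 is $\ln(b/a)$-LDP. Its transcript is within $\mathrm{TV}(S,Q)$ of the ideal one. If $S$ and $Q$ agree on every set of at most $d$ coordinates, then for fixed mechanisms it is a $d$-wise coupling.

*Proof.* See Appendix A.1.

We give two choices of $S$. Both use split (a), so neither needs to know the mechanisms in advance. Under this split, $Q/P=e^L$ with $L=\sum_i\epsilon_i(2B_i-1)$.

**The $\mathcal M_{\rm T}$ mechanism.** This mechanism truncates the privacy loss. It follows $Q$ where $|L|\le6\sigma\sqrt d+4\sigma^2$ and the neutral distribution $P$ elsewhere. It then reweights the first region slightly, so that all $d$-wise marginals are restored. The weights solve a linear program with at most $2^k$ variables, and at most $k+1$ when the budgets are equal.

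**The $\mathcal M_{\rm P}$ mechanism.** This mechanism is an explicit product. Let $u_j=e^{\epsilon_j(2B_j-1)}-1$ and $\tau^2=\sum_j(e^{\epsilon_j}-1)^2$. For $\sigma\le1/4$, it sets
$$\frac SP=1+\tau\,\mathrm{Im}\prod_j\Big(1+\mathrm i\,\frac{u_j}{\tau}\Big),\qquad \mathrm i^2=-1. \tag{1}$$
For larger $\sigma$, it applies (1) to blocks of rounds.

Our first theorem answers the question of Bun et al.

**Theorem 1.** For all budgets and every integer $d\ge1$, $\mathcal M_{\rm T}$ is $(13\sigma\sqrt d+8\sigma^2)$-LDP. For every input and every adaptive aggregator, its transcript is within TV distance $e^{-d}$ of the ideal one. For fixed mechanisms, it is also a $d$-wise coupling.

*Proof.* See Appendix A.2.

**Theorem 2.** For all budgets, $\mathcal M_{\rm P}$ is $(5\sigma+24\sigma^2)$-LDP. For fixed mechanisms, it is a $1$-wise coupling. Drawing its coins takes $O(k)$ arithmetic operations.

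*Proof.* See Appendix A.3.

Theorem 1 has the form of advanced composition, with $d$ in place of $\ln(1/\delta)$ and no chance of a privacy failure. It also applies to fully interactive protocols in which each of $n$ clients answers at most $k$ $\epsilon$-LDP questions. If every client runs $\mathcal M_{\rm T}$ with $d=\lceil\ln(n/\beta)\rceil$, where $\beta\le1/2$, the transcript moves by at most $\beta$ in TV. The pure cost is then $O(\epsilon\sqrt{k\ln(n/\beta)}+k\epsilon^2)$.

## 5 Privacy Evaluation

We now compare these guarantees with the best that any coupling can offer, including couplings that do not follow Algorithm 1.

**The optimal composition bound.** Given $p\in(0,1)^k$, define $q$ by $\frac{q_i}{1-q_i}=e^{\epsilon_i}\frac{p_i}{1-p_i}$, and let $P,Q$ be as before. Set
$$R_d(p):=\sup\left\{\frac{\mathbb E_P Z^-}{\mathbb E_P Z^+}\ :\ Z:\{0,1\}^k\to\mathbb R,\ \ \deg Z\le d,\ \ Z\neq0,\ \ \mathbb E_QZ=0\right\}.$$
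We say that mechanisms act on *separate attributes* if $x=(x_1,\dots,x_k)$ ranges over a product set and $M_i$ reads only $x_i$.

**Theorem 3.** For all budgets and all $d\ge1$,
$$\mathrm{Opt}_d(\epsilon_1,\dots,\epsilon_k)=\sup_{p\in(0,1)^k}\ln R_d(p).$$
For GRR on separate attributes with $n_1,\dots,n_k\ge2$ symbols, $\epsilon_d^*=\ln R_d(1/n_1,\dots,1/n_k)$. If all attributes have $n$ symbols and budget $\epsilon$, then
$$\epsilon_1^*=\ln\frac{\mathbb E(kq-T)^+}{\mathbb E(T-kq)^+},\qquad T\sim\mathrm{Bin}(k,1/n),\quad q=\frac{e^\epsilon}{e^\epsilon+n-1}. \tag{2}$$

*Proof.* See Appendix A.4.

For $k=2$, taking $q_1=q_2=1/2$ and $Z=B_1+B_2-1$ gives $\mathrm{Opt}_1(\epsilon_1,\epsilon_2)=\epsilon_1+\epsilon_2$. Savings on two reports therefore depend on the particular mechanisms, whereas savings on many low-budget reports are universal.

**Sharp constants.** For $d=1$, the formula yields explicit bounds.

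**Theorem 4.** (a) For all budgets,
$$\mathrm{Opt}_1\le\ln\Big(1+\sqrt2\,(e^\sigma-1)\,e^{\sqrt2\sigma+\sigma^2/8}\Big)\le2\sqrt2\,\sigma+\frac{\sigma^2}8 .$$
(b) If $\max_i\epsilon_i\to0$ and $\sigma\to2s\in(0,\infty)$, then, with $N$ a standard Gaussian,
$$\mathrm{Opt}_1\longrightarrow\ln\frac{\mathbb E(s-N)^+}{\mathbb E(N-s)^+}.$$

*Proof.* See Appendix A.5.

The first bound in (a) is $\sqrt2\sigma+O(\sigma^2)$ for small $\sigma$. The constant $\sqrt2$ is optimal, since $\mathrm{Opt}_1(\epsilon,\epsilon)=\sqrt2\sigma$. Table 1 evaluates the formulas.

*Table 1: Total budget for many small measurements. The first two rows preserve each marginal; the last preserves full independence.*

| $\sigma$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Limiting optimum, Theorem 4(b), $\delta=0$ | 0.63 | 1.26 | 2.57 | 5.47 |
| First bound of Theorem 4(a), $\delta=0$ | 1.07 | 2.51 | 5.53 | 11.98 |
| Advanced composition (Section 2), $\delta=10^{-6}$ | 2.75 | 5.76 | 12.51 | 29.03 |

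**The cost of given mechanisms.** A mechanism may convey much less information than its budget allows. The optimal coupling benefits from this.

**Theorem 5.** Let $M_1,\dots,M_k$ act on separate attributes. Let $\epsilon$ be the least number such that all of them are $\epsilon$-LDP, and let $\Gamma=\sum_i\mathrm{Cap}(M_i)$. Then
$$\max\{\epsilon,\sqrt{8\Gamma},\Gamma\}\ \le\ \epsilon_1^*\ \le\ \Gamma+\epsilon+96\sqrt{(2+\epsilon)\Gamma+2\epsilon^2}.$$

*Proof.* See Appendix A.6.

Thus $\epsilon_1^*=\Theta(\epsilon+\sqrt\Gamma+\Gamma)$ for every such family, and $\epsilon_1^*/\Gamma\to1$ when $\Gamma/(1+\epsilon)\to\infty$. Binary randomized response has capacity $(1+o(1))\epsilon^2/8$ as $\epsilon\to0$, so the constant $1/8$ in Theorem 4 is also optimal.

**The cost of higher-order marginals.** Finally, Theorem 1 has the right order in all of its parameters.

**Theorem 6.** For $\epsilon\le1$ and $1\le d\le k$,
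$$\mathrm{Opt}_d(\epsilon,\dots,\epsilon)\ge\tfrac1{36}\big(\epsilon\sqrt{kd}+k\epsilon^2\big).$$

*Proof.* See Appendix A.7.

## 6 Related Work

Juarez and Korolova (2022), following the key–value protocols of Gu et al. (2020), correlate the perturbations of a group and a value. We use their design idea and none of their bounds. For two groups, the privacy level of their randomized-response mechanism is $\max\{\epsilon_2,\ \epsilon_1+\ln\frac{2e^{\epsilon_2}}{1+e^{\epsilon_2}}\}$. This can exceed the $\max\{\epsilon_1,\epsilon_2\}$ they state, but it remains below $\epsilon_1+\epsilon_2$.

The closest work is that of Bun et al. (2018). They approximate $k$ non-adaptive binary randomized responses within TV distance $\beta$ at pure cost $O(\epsilon\sqrt{k\ln(1/\beta)})$, when that cost is small. The truncation step of $\mathcal M_{\rm T}$ is theirs. Ohrimenko et al. (2022) made the construction online by drawing the noise in advance, as Algorithm 1 does. The hypercube mechanism of Duchi et al. (2018) attains the $\sqrt k$ rate with exact marginals for binary randomized response. Our results cover arbitrary mechanisms and higher-order marginals.

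Approximate simulations can also be obtained from advanced composition by converting approximate privacy to pure privacy. Bun et al. give such a conversion for non-interactive protocols, and the simulation theorems of Lyu (2022) and Vadhan and Zhang (2023) offer a route for interactive ones. Such conversions need not preserve any marginal exactly.

Yamamoto and Shibuya (2024) pose the $1$-wise coupling problem for GRR. They solve the case $k=2$, and for larger $k$ give an exponential-size linear program and a heuristic. Equation (2) solves their problem for identical attributes, and Theorem 5 determines its value within a constant factor for all attributes.

Several of our tools have precedents. Split (a) is the reduction of Kairouz et al. (2015). Split (b) combines the privacy blanket of Balle et al. (2019) with the bounded-range reduction of Dong et al. (2020), where the constant $1/8$ also arises. The ratio in $R_d$ is the gain–loss ratio of Bernardo and Ledoit (2000), who proved its duality with bounded density ratios. O'Donnell and Zhao (2018) use duality and hypercontractivity to repair low-order marginals. Equation (1) is a Riesz product in the style of Salem and Zygmund (1947). Theorem 5 parallels the reverse Shannon theorem (Bennett et al., 2002), with privacy in place of communication.

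## 7 Discussion and Conclusion

In the local model, the linear growth of pure privacy loss is a price paid for full independence. A client who correlates one secret coin per question obtains the advanced composition rate with $\delta=0$, even against an adaptive aggregator. Any non-adaptive analysis that uses at most $d$ prespecified answers per client is unaffected.

Our results assume budgets fixed in advance. When questions are chosen adaptively, privacy remains pure, but faithfulness holds only up to $e^{-d}$ in TV. We have not optimized the constants for $d>1$. We also do not know whether, for equal budgets, the supremum in Theorem 3 can be restricted to equal $p_i$.

## Appendix A. Proofs

### A.1 Proofs of Lemmas 1 and 2, and a duality lemma

*Proof of Lemma 1.* (a) Fix an input $x_0$ and let
$$\nu=M(x_0),\qquad M^1(x)=\frac{e^\epsilon M(x)-\nu}{e^\epsilon-1},\qquad M^0(x)=\frac{e^\epsilon\nu-M(x)}{e^\epsilon-1}.$$
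These are distributions because $M$ is $\epsilon$-LDP. Substitution gives both identities.

(b) If $M$ ignores its input, take $M^0=M^1=\nu=M$ and any $p$. Otherwise, let $m(y)=\min_xM(y\mid x)$, $c=\sum_ym(y)\in(0,1)$ and $\nu=m/c$. By privacy,
$$M(y\mid x)=m(y)\big(1+(e^\epsilon-1)h_x(y)\big)\quad\text{with } h_x(y)\in[0,1].$$
Summing over $y$ gives $1=c(1+(e^\epsilon-1)p)$ with $p=\mathbb E_\nu h_x$, so $p$ does not depend on $x$. It is neither $0$ nor $1$, since otherwise $M$ would ignore its input.

Take $M^1(x)=\nu h_x/p$ and $M^0(x)=\nu(1-h_x)/(1-p)$. Both identities hold with $q=ce^\epsilon p$, for which $1-q=c(1-p)$. ∎

We record one property of split (b). Let $p_t$ have odds $e^t\frac p{1-p}$. The relative entropy between Bernoulli distributions satisfies $\frac{d}{dt}\mathrm{KL}(p_t\|p)=t\,p_t(1-p_t)\le t/4$. Also $\mathrm{KL}(q\|p)\le\ln(q/p)\le\epsilon$. Hence
$$\mathrm{KL}(q\|p)\le\min\{\epsilon^2/8,\ \epsilon\}. \tag{3}$$

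*Proof of Lemma 2.* Condition on the aggregator's coins. The answers $y$ then determine $M_1,\dots,M_k$, and
$$\Pr[y\mid x]=\sum_{\omega\in\{0,1\}^k}S(\omega)\prod_iM_i^{\omega_i}(y_i\mid x).$$
With $P$ in place of $S$, the sum equals $\prod_i\nu_i(y_i)$, which does not depend on $x$. So $\Pr[y\mid x]$ lies between $a$ and $b$ times this number, which proves privacy.

With $Q$ in place of $S$, the sum equals the ideal probability $\prod_iM_i(y_i\mid x)$. The real and ideal transcripts are therefore images of $S$ and $Q$ under the same Markov kernel, which gives the TV bound. For fixed mechanisms, the distribution of $(Y_i)_{i\in I}$ depends on $S$ only through its marginal on $I$, which gives the last claim. ∎

**Lemma 3.** Let $\pi$ be a nonnegative measure on a finite set, $\mathcal V$ a linear space of functions on that set, $\Lambda$ a linear functional on $\mathcal V$, and $a\le b$. There is a function $g$ with values in $[a,b]$ and $\int gZ\,d\pi=\Lambda(Z)$ for all $Z\in\mathcal V$ if and only if
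$$\Lambda(Z)\le\int(bZ^+-aZ^-)\,d\pi\qquad\text{for all }Z\in\mathcal V.$$

*Proof.* The functionals $Z\mapsto\int gZ\,d\pi$ with $a\le g\le b$ form a compact convex set, whose support function is the right-hand side. The claim is the separating hyperplane theorem. ∎

### A.2 Proof of Theorem 1

Unmarked expectations and norms refer to the uniform distribution $U$ on $\{0,1\}^k$. With $\kappa=\prod_i\cosh(\epsilon_i/2)$, we have $Q/U=e^{L/2}/\kappa$ and $P/U=e^{-L/2}/\kappa$. Define
$$u=6\sqrt d+4\sigma,\qquad G=\{|L|\le\sigma u\},\qquad w=(e^{L/2}-e^{-L/2})\mathbf 1_{G^c}.$$

**Step 1: the truncation error is small.** Let $W=|L|/\sigma$. Hoeffding's lemma gives $\mathbb Ee^{u(W-u)}\le2e^{-u^2/2}$, and in particular $U(G^c)\le2e^{-u^2/2}$. On $G^c$ we have $W>u\ge1+\sigma$. Using $W^2\le e^W$,
$$w^2\le L^2e^{|L|}\le\sigma^2e^{(1+\sigma)W}\le\sigma^2e^{(1+\sigma)u}e^{u(W-u)}.$$
Therefore $\|w\|_2\le\sqrt2\,\sigma e^{(1+\sigma)u/2-u^2/4}$.

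**Step 2: low-degree polynomials have mass on $G$.** Let $\deg Z\le d$ and $\|Z\|_2=1$. Bonami's lemma states that $\mathbb EZ^4\le9^d$ (O'Donnell, 2014, Section 9.1). By Cauchy–Schwarz and $u^2\ge36d$,
$$\mathbb E[Z^2\mathbf 1_{G^c}]\le3^d\sqrt2\,e^{-9d}\le\tfrac12.$$
Hölder's inequality then gives $\frac12\le\mathbb E[Z^2\mathbf 1_G]\le(\mathbb E|Z|\mathbf 1_G)^{2/3}\,9^{d/3}$. By homogeneity, every $Z$ of degree at most $d$ satisfies
$$\|Z\|_2\le2^{3/2}\,3^d\,\mathbb E|Z|\mathbf 1_G .$$

**Step 3: restoring the marginals.** By Steps 1 and 2,
$$\mathbb E[wZ]\le\gamma\,\mathbb E|Z|\mathbf 1_G,\qquad\gamma:=4\cdot3^d\sigma e^{(1+\sigma)u/2-u^2/4}.$$
Apply Lemma 3 to $U$ restricted to $G$, with the interval $[-\gamma,\gamma]$. It gives $f$ with $|f|\le\gamma$ and $\mathbb E[fZ\mathbf 1_G]=\mathbb E[wZ]$ whenever $\deg Z\le d$. The mechanism $\mathcal M_{\rm T}$ uses
$$S=Q\,(1+fe^{-L/2})\ \text{ on }G,\qquad S=P\ \text{ on }G^c .$$
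On $G$, the correction $|f|e^{-L/2}$ is at most
$$\rho:=\gamma e^{\sigma u/2}=4\cdot3^d\sigma\exp\Big(-\frac u4(6\sqrt d-2)\Big)\le4\cdot3^d\sigma e^{-6d-4\sigma}\le\min\{e^{-4d},\sigma/10\}.$$
So $S$ is positive. For $\deg Z\le d$,
$$\sum_\omega(S-Q)(\omega)Z(\omega)=\frac{\mathbb E[fZ\mathbf 1_G]-\mathbb E[wZ]}{\kappa}=0.$$
Taking $Z=1$ shows that $S$ is a distribution. Taking functions of at most $d$ coordinates shows that it has the same $d$-wise marginals as $Q$.

When the budgets are equal, we may average $f$ over permutations of the coordinates, so that it depends only on $\sum_iB_i$.

**Step 4: privacy and closeness.** Everywhere, $(1-\rho)e^{-\sigma u}\le S/P\le(1+\rho)e^{\sigma u}$. The logarithm of the ratio of these bounds is at most
$$2\sigma u+3\rho\le13\sigma\sqrt d+8\sigma^2.$$
Under $Q$, the mean of $L$ is $\sum_i\epsilon_i\tanh(\epsilon_i/2)\in[0,\sigma^2/2]$, so Hoeffding's inequality gives $Q(G^c)\le2e^{-18d}$. Hence
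$$\mathrm{TV}(S,Q)=\sum_\omega(Q-S)^+(\omega)\le\rho+Q(G^c)\le e^{-d}.$$
Lemma 2 completes the proof. ∎

### A.3 Proof of Theorem 2

**Case 1: $\sigma\le1/4$.** Since $(e^t-1)/t$ is increasing, all budgets satisfy
$$\tau\le e^\sigma-1. \tag{4}$$
As $\sum_ju_j^2\le\tau^2$, the product in (1) has modulus $\prod_j(1+u_j^2/\tau^2)^{1/2}\le\sqrt e$. Hence the right-hand side $g$ of (1) satisfies $|g-1|\le\sqrt e\,\tau\le2\sigma\le\frac12$.

Under $P$, the $u_j$ are independent with mean zero. Thus $\mathbb E_Pg=1$ and $\mathbb E_P[g\mid B_j]=1+u_j$, which is the ratio of the $j$th marginals of $Q$ and $P$. So $S=gP$ is a distribution with the one-coordinate marginals of $Q$, and
$$\ln\frac{\max g}{\min g}\le\ln\frac{1+2\sigma}{1-2\sigma}\le5\sigma .$$
To sample, let $g_j$ be (1) with only the first $j$ factors, so that $g_j=\mathbb E_P[g\mid B_1,\dots,B_j]$. Draw $B_j$ with its $P$-probabilities multiplied by $g_j/g_{j-1}$. This only requires maintaining one complex partial product.

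**Case 2: $\sigma>1/4$.** Each round with $\epsilon_i>1/8$ gets an independent coin of bias $q_i$. It contributes $2\epsilon_i\le16\epsilon_i^2$ to $\ln(b/a)$ in Lemma 2.

Group the other rounds greedily, closing a block once its sum of squared budgets $\sigma_{\rm b}^2$ exceeds $3/64$. Every block has $\sigma_{\rm b}\le1/4$, and we apply Case 1 to the blocks independently. A closed block contributes at most $5\sigma_{\rm b}\le24\sigma_{\rm b}^2$. The last block contributes at most $5\sigma$. The contributions add, and Lemma 2 applies. ∎

### A.4 Proof of Theorem 3

Apply Lemma 3 with $\pi=P$, $\Lambda=0$, the interval $[1,R]$, and $\mathcal V=\{Z:\deg Z\le d,\ \mathbb E_QZ=0\}$. After normalizing $gP$, we obtain:

> $(*)$ A distribution $S$ with the $d$-wise marginals of $Q$ and with $\max(S/P)\le R\min(S/P)$ exists if and only if $R\ge R_d(p)$.

**Upper bound.** Given the mechanisms, take their splits from Lemma 1(b), and let $p$ be the resulting vector. By $(*)$ and Lemma 2, $\epsilon_d^*\le\ln R_d(p)$. For GRR on $n_i$ symbols, the split has $p_i=1/n_i$.

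**Lower bound.** Let $p_i=j_i/n_i\in(0,1)$ be rational. Let the attribute $x_i$ be a $j_i$-element subset of $\{1,\dots,n_i\}$. Let $M_i$ output a symbol, with weight $e^{\epsilon_i}$ inside $x_i$ and weight $1$ outside. This mechanism is $\epsilon_i$-LDP, and it is GRR when $j_i=1$.

Take any $\epsilon$-LDP $d$-wise coupling. Average it over all relabelings of the $k$ alphabets, each applied to both input and output. The result $\bar M$ is still an $\epsilon$-LDP $d$-wise coupling.

The relabelings act transitively on the pairs $(x,y)$ with a given pattern $\omega=(\mathbf 1[y_i\in x_i])_i$. So $\bar M(y\mid x)=g(\omega)/\prod_in_i$ for some function $g$. For fixed $y$, every pattern occurs for some $x$, so $\max g\le e^\epsilon\min g$. For fixed $x$, the pattern has distribution $gP$, and its $d$-wise marginals are those of $Q$. By $(*)$, $e^\epsilon\ge R_d(p)$.

Finally, $R_d$ is a supremum of continuous functions of $p$, one for each nonconstant polynomial centered at its $Q$-mean. Hence rational vectors give the full supremum.

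**Equation (2).** For $R\ge1$, the map
$$Z\mapsto R\,\mathbb E_PZ^+-\mathbb E_PZ^-=(R-1)\mathbb E_PZ^++\mathbb E_PZ$$
is convex. For identical attributes, it is also invariant under permutations of the coordinates. If it is negative at $Z\in\mathcal V$, it is therefore negative at the symmetrization of $Z$. For $d=1$, that symmetrization is a multiple of $T-kq$, where $T=\sum_iB_i$. Since $\mathbb E_PT<kq$, positive multiples give the larger ratio. ∎

### A.5 Proof of Theorem 4

We need Szarek's (1976) inequality for biased coins, which we prove by Haagerup's method. Haagerup (1981) showed that
$$F(\alpha):=\frac2\pi\int_0^\infty\frac{1-|\cos(t/\sqrt\alpha)|^\alpha}{t^2}\,dt\ \ge\ \frac1{\sqrt2}\qquad\text{for }\alpha\ge2 .$$

**Lemma 4.** Let $Z=\sum_i\lambda_i(B_i-q_i)$ with $B\sim Q$, and let $c_i=2|\lambda_i|q_i(1-q_i)$. Then $\|c\|_2\le\sqrt2\,\mathbb E|Z|$.

*Proof.* Drop the zero terms and normalize so that $\|c\|_2=1$. The $i$th term has mean absolute value $c_i$, so $\mathbb E|Z|\ge c_i$ by Jensen's inequality. We may therefore assume that $\alpha_i:=c_i^{-2}\ge2$ for all $i$.

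Let $\phi_i$ be the characteristic function of the $i$th term. The weighted AM–GM inequality gives $\prod_i|\phi_i|\le\sum_ic_i^2|\phi_i|^{\alpha_i}$, so
$$\mathbb E|Z|=\frac2\pi\int_0^\infty\frac{1-\mathrm{Re}\prod_i\phi_i(t)}{t^2}\,dt\ \ge\ \sum_ic_i^2J_i,\qquad J_i:=\frac2\pi\int_0^\infty\frac{1-|\phi_i(t)|^{\alpha_i}}{t^2}\,dt .$$
Here $|\phi_i(t)|^2=1-r_i(1-\cos\lambda_it)$, with $r_i=2q_i(1-q_i)\le\frac12$. The function $r\mapsto1-(1-r(1-\cos\lambda_it))^{\alpha_i/2}$ is concave on $[0,\frac12]$ and vanishes at $0$. Thus
$$1-|\phi_i(t)|^{\alpha_i}\ge2r_i\big(1-|\cos(\lambda_it/2)|^{\alpha_i}\big).$$
Substituting $t=2r_it'$ and using $|\lambda_i|r_i=\alpha_i^{-1/2}$ gives $J_i\ge F(\alpha_i)\ge1/\sqrt2$. ∎

**Part (a).** Fix $p$ and a nonzero $Z=\sum_i\lambda_i(B_i-q_i)$. Write $v_i=q_i(1-q_i)$ and $\mu=\mathbb E_QZ^+=\frac12\mathbb E_Q|Z|$. Lemma 4 says that $\|(\lambda_iv_i)_i\|_2\le\sqrt2\mu$.

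Let $\ell=\ln(Q/P)$, which equals $\sum_i\epsilon_iB_i$ plus a constant. By (3), $\mathbb E_Q\ell\le\sigma^2/8$. Changing $B_i$ changes $Z^+$ by at most $|\lambda_i|$, so
$$\mathrm{Cov}_Q(Z^+,\ell)\le\sum_i\epsilon_iv_i|\lambda_i|\le\sqrt2\,\sigma\mu .$$
Jensen's inequality under the distribution $Z^+Q/\mu$ gives
$$\mathbb E_PZ^+=\mathbb E_Q[Z^+e^{-\ell}]\ge\mu\exp\Big(-\mathbb E_Q\ell-\frac{\mathrm{Cov}_Q(Z^+,\ell)}{\mu}\Big)\ge\mu\,e^{-\sigma^2/8-\sqrt2\sigma}. \tag{5}$$
Next, $0\le q_i-p_i=(e^{\epsilon_i}-1)p_i(1-q_i)\le(e^{\epsilon_i}-1)v_i$. By Cauchy–Schwarz and (4),
$$\mathbb E_PZ^--\mathbb E_PZ^+=\sum_i\lambda_i(q_i-p_i)\le\sqrt2\,(e^\sigma-1)\mu .$$
Dividing by (5) and applying Theorem 3 proves the first bound. The second follows from $1+\sqrt2(e^\sigma-1)\le e^{\sqrt2\sigma}$.

**Part (b), lower bound.** Write $\Omega=\mathbb E(s-N)^+/\mathbb E(N-s)^+$. Take $p_i=\frac12$ and $Z=\sum_i\epsilon_i(B_i-q_i)$. Under $P$, the mean of $Z$ tends to $-s^2$ and its variance to $s^2$. By Lindeberg's theorem, $Z$ converges in distribution to $s(N-s)$. Its second moments are bounded, so $\mathbb E_PZ^-/\mathbb E_PZ^+\to\Omega$.

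**Part (b), upper bound.** Fix $R>\Omega$. The function $\psi$ equal to $R$ above $s^2$ and to $1$ elsewhere satisfies $\mathbb E[(N-s)\psi(sN)]>0$. Smooth it slightly, keeping this inequality, so that it takes values in $[1,R]$ and has bounded first and second derivatives. Gaussian integration by parts gives
$$\eta:=\frac{\mathbb E\psi'(sN)}{\mathbb E\psi(sN)}>1.$$
Given $p$, let $H=\sum_i\epsilon_i(B_i-p_i)$. Let $N'$ be an independent centered Gaussian with variance $\sigma^2/4-\mathrm{Var}_PH\ge0$, and set $g(B)=\mathbb E[\psi(H+N')\mid B]\in[1,R]$.

Along any sequence of choices of $p$ and $i$, Lindeberg's theorem shows that $H+N'-\epsilon_i(B_i-p_i)$ converges in distribution to $sN$ under $P$. A Taylor expansion therefore gives, uniformly in $p$ and $i$,
$$\frac{\mathbb E_P[g\mid B_i=1]}{\mathbb E_P[g\mid B_i=0]}=1+\epsilon_i(\eta+o(1)),$$
which is eventually at least $e^{\epsilon_i}$. So, under the distribution proportional to $gP$, coin $i$ has bias $q_i'\ge q_i$.

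Now redraw each coin independently with probability $(q_i'-q_i)/(q_i'-p_i)$, using bias $p_i$. The biases become exactly $q_i$. This Markov kernel preserves $P$, so it preserves upper and lower bounds on the density relative to $P$. By $(*)$, eventually $R_1(p)\le R$ for all $p$. ∎

### A.6 Proof of Theorem 5

**Lower bound.** Let $M$ be an $\epsilon_1^*$-LDP $1$-wise coupling. Each $M_i$ is a post-processing of $M$, so $\epsilon_1^*\ge\epsilon$.

Draw the attributes $X_i$ independently from capacity-achieving distributions, and let $Y\sim M(X)$. Independence gives $I(X;Y)\ge\sum_iI(X_i;Y_i)=\Gamma$. Now apply Lemma 1(b) to $M$ itself. By data processing and (3),
$$I(X;Y)\le\max_x\mathrm{KL}(M(x)\|\nu)\le\mathrm{KL}(q\|p)\le\min\{(\epsilon_1^*)^2/8,\ \epsilon_1^*\}.$$

For the upper bound, we use a form of the inequality of Johnson and Schechtman (1989).

**Lemma 5.** Let $(f_i,u_i)$ be independent pairs of random variables with $\mathbb Ef_i=0$, $|u_i|\le A$ and $\sum_i\mathbb Eu_i^2\le V$. Then
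$$\sum_i\mathbb E|f_iu_i|\le4\sqrt2\,\sqrt{2V+A^2}\ \mathbb E\Big|\sum_if_i\Big| .$$

*Proof.* The event $E_i=\{\sum_{j<i}u_j^2\le2V\}$ is independent of $(f_i,u_i)$, and it has probability at least $\frac12$ by Markov's inequality. Also, $\sum_iu_i^2\mathbf 1_{E_i}\le2V+A^2$ always. By Cauchy–Schwarz,
$$\tfrac12\sum_i\mathbb E|f_iu_i|\le\mathbb E\sum_i|f_iu_i|\mathbf 1_{E_i}\le\sqrt{2V+A^2}\ \mathbb E\Big(\sum_if_i^2\Big)^{1/2}.$$
Let $\xi_i$ be independent uniform signs. Lemma 4 with $q_i=\frac12$, followed by symmetrization, bounds the last expectation by $\sqrt2\,\mathbb E|\sum_i\xi_if_i|\le2\sqrt2\,\mathbb E|\sum_if_i|$. ∎

**Upper bound.** Discard outputs of probability zero. Let $\nu_i$ be the capacity-achieving output distribution of $M_i$. It is a mixture of the distributions $M_i(x_i)$, and $\mathrm{KL}(M_i(x_i)\|\nu_i)\le\mathrm{Cap}(M_i)$ for all $x_i$ (Gallager, 1968, Theorem 4.5.1).

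Fix $x$. In this proof, let
$$P=\prod_i\nu_i,\qquad Q=\prod_iM_i(x_i),\qquad\ell_i=\ln\frac{M_i(y_i\mid x_i)}{\nu_i(y_i)}\in[-\epsilon,\epsilon].$$
For $t\le\epsilon$, we have $t^2\le(2+\epsilon)(t-1+e^{-t})$. This follows from Taylor's theorem for $t\le0$, and from $\tanh(t/2)\le t/2$ for $t\ge0$. Since $\mathbb E_Qe^{-\ell_i}=1$, we get
$$\sum_i\mathbb E_Q\ell_i^2\le V:=(2+\epsilon)\Gamma.$$
Set
$$D=16\sqrt{V+2\epsilon^2},\qquad a=\frac1{1+2e^\epsilon D},\qquad b=a+2(1-a)e^{\Gamma+2D}.$$
We claim that some distribution with the one-coordinate marginals of $Q$ has density in $[a,b]$ relative to $P$. By Lemma 3, it suffices to show that
$$\mathbb E_QZ-a\,\mathbb E_PZ\le(b-a)\,\mathbb E_PZ^+ \tag{6}$$
for every $Z=c+\sum_if_i(y_i)$ with $\mathbb E_Qf_i=0$.

Let $\mu=\mathbb E_Q(\sum_if_i)^+$. Lemma 5 with $A=2\epsilon$ gives $\sum_i\mathbb E_Q|f_iu_i|\le D\mu$, both for $u_i=\ell_i$ and for $u_i=\ell_i-\mathbb E_Q\ell_i$. Using $|1-e^{-\ell_i}|\le e^\epsilon|\ell_i|$,
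$$\mathbb E_QZ-\mathbb E_PZ=\sum_i\mathbb E_Q[f_i(1-e^{-\ell_i})]\le e^\epsilon D\mu .$$
As $ae^\epsilon D=(1-a)/2$, the left-hand side of (6) is at most $(1-a)(c+\mu/2)$. We may therefore assume that $c+\mu/2>0$.

Put $z=\mathbb E_QZ^+$. Then $z\ge c$ and $z\ge\mu+\min\{c,0\}\ge\mu/2$, so $0<c+\mu/2\le2z$. Since $Z-f_i$ is independent of $\ell_i$,
$$\sum_i\mathrm{Cov}_Q(Z^+,\ell_i)=\sum_i\mathbb E_Q\big[(Z^+-(Z-f_i)^+)(\ell_i-\mathbb E_Q\ell_i)\big]\le D\mu\le2Dz .$$
Jensen's inequality, as in (5), now gives $\mathbb E_PZ^+\ge ze^{-\Gamma-2D}$. So the right-hand side of (6) is at least $2(1-a)z$, which proves the claim.

Neither $P$, $a$ nor $b$ depends on $x$. The distributions obtained for the different inputs thus form a $1$-wise coupling with privacy level at most
$$\ln\frac ba=\ln\big(1+4De^{\epsilon+\Gamma+2D}\big)\le\Gamma+\epsilon+6D.\qquad∎$$

### A.7 Proof of Theorem 6

Use binary randomized response on separate attributes $x_i\in\{\pm1\}$. Then $\mathbb EY_i=\theta x_i$, where $\theta=\tanh(\epsilon/2)\in[\epsilon/3,\epsilon/2]$. By Pinsker's inequality, each capacity is at least $\theta^2/2$. Since $\epsilon_d^*\ge\epsilon_1^*$, Theorem 5 gives
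$$\epsilon_d^*\ge\max\{k\epsilon^2/18,\ \tfrac23\epsilon\sqrt k\}.$$
It remains to show that $\epsilon_d^*\ge\epsilon\sqrt{kd}/18$. This already follows when $d=1$ or $k\epsilon^2\ge d$.

Otherwise, take $j=\lfloor d/2\rfloor\ge d/3$ disjoint blocks of $m=\lfloor k/j\rfloor\ge k/(2j)$ rounds. Note that $m\theta^2\le3/4$. Let $T_1,\dots,T_j$ be the sums of the answers in the blocks, and set
$$h(Y)=\prod_{l=1}^j\big(1+T_l/\sqrt m\big)^2 .$$
This polynomial has degree at most $d$, so every $d$-wise coupling gives it the same expectation as independent answers do. On the inputs $\pm(1,\dots,1)$, that expectation is
$$\big(2+(m-1)\theta^2\pm2\theta\sqrt m\big)^j.$$
Since $h\ge0$, privacy bounds the ratio of the two expectations by $e^{\epsilon_d^*}$. Using $2+(m-1)\theta^2\le3$,
$$\epsilon_d^*\ge j\ln\frac{3+2\theta\sqrt m}{3-2\theta\sqrt m}\ge\frac43\,\theta j\sqrt m\ge\frac49\,\epsilon\sqrt{kd/6}\ge\frac{\epsilon\sqrt{kd}}6.\qquad∎$$
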